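\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\seq}[1]{[\![#1]\!]}

\title{One Fixed Sketch Suffices for Preconditioned Trace Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sketched eigensolver usually draws one random matrix and keeps it for the whole run.
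Once exact solves are replaced by a preconditioner, the search subspaces depend on this matrix, and oblivious embedding theorems no longer apply.
We prove that, for sketched TraceMIN with block size $k$ and any spectrally equivalent preconditioner, a single subgaussian sketch with $O(k)$ rows nevertheless works at all iterations.
From any start whose trace lies below the first saddle value by a fixed fraction of the gap, the method converges with high probability at essentially the unsketched rate.
No embedding assumption is made, and the sketch dimension is independent of the matrix size, the condition number, the spectral gap and the number of iterations.
For Gaussian sketches and large $k$, we also give an explicit sketch dimension that ensures local stability, and show that it is sharp.
Two natural variants behave differently: optimally tuned momentum can require a sketch dimension proportional to the inverse gap, and feedback of sketched Ritz values can require one proportional to the condition number.
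\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times m}$ be symmetric positive definite (SPD), with eigenvalues
$\lambda_1\le\dots\le\lambda_k<\lambda_{k+1}\le\dots\le\lambda_m$.
We study the computation of the partial eigendecomposition
\[
AV_1=V_1\Lambda_1,\qquad \Lambda_1=\diag\{\lambda_1,\dots,\lambda_k\},\qquad k\ll m,
\]
when $A$ is too large to be factored but a preconditioner is available.

Block methods for this problem, such as trace minimization (TraceMIN)~\cite{SW} and preconditioned inverse iteration~\cite{KN}, spend much of their time on inner products of long vectors.
Randomized sketching replaces $x^\top y$ by $(Sx)^\top(Sy)$, where $S\in\R^{s\times m}$ is random and $s\ll m$~\cite{NT}.
This idea has been applied to the implicitly restarted Arnoldi method~\cite{DG}, to Jacobi--Davidson methods~\cite{GPS,FGLL}, and, by Liu and Liu~\cite{LL}, to subspace iteration and TraceMIN.
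In practice $S$ is drawn once, and $s$ is a small multiple of the dimension of the search subspace.
In the experiments of~\cite{LL}, for instance, a sketch with $300$ rows is applied to blocks of $150$ vectors for hundreds of iterations.

The usual theory of sketching does not explain this.
It guarantees that $S$ embeds a subspace chosen \emph{independently} of $S$, whereas the iterates are computed from $S$.
The distinction matters, since linear sketches can be defeated by polynomially many adaptive queries~\cite{HW,CS}.
The analyses in~\cite{DG,GPS,FGLL} therefore assume that $S$ embeds the subspaces that arise, and Grigori, Park and Simunec point out that this does not follow from obliviousness~\cite[Section~2.2]{GPS}.
The distributional results of Zhou and Tisseur~\cite{ZT} concern a subspace independent of the sketch.

Liu and Liu~\cite{LL} examined the assumption directly.
They showed that no sketch with $s<m$ embeds $\Span\{X,AX\}$ for all $X$ near $V_1$~\cite[Proposition~3]{LL}.
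They then proved that sketched TraceMIN (sTraceMIN) converges from a neighborhood of radius $O(1/\norm{S}_2)$, which is typically $O(\sqrt{s/m})$.
Their proof requires exact solution of the correction equations.
In that case the search subspaces are those of inverse iteration, so they do not depend on $S$.
With inexact solves they do, and it has been open whether a fixed sketch of dimension $O(k)$ can then be trusted.

Our main result answers this question for sTraceMIN with a preconditioner $K$ satisfying $A\preceq K\preceq\kappa A$.
Let $f(X)$ be the sum of the Ritz values on $\Span\{X\}$ minus $\lambda_1+\dots+\lambda_k$, and let $1-h$ be the asymptotic convergence factor of the unsketched method.
Theorem~\ref{thm:main} shows that if $f(X_0)\le(1-\beta)(\lambda_{k+1}-\lambda_k)$ and $s\ge ck$, then with probability at least $1-e^{-s/c}$,
\[
f(X_t)\le c\,\bigl(1-(1-\eps)h\bigr)^{2t}f(X_0)\qquad\text{for all }t\ge0 .
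\]
For a Gaussian sketch, $c$ depends only on $\kappa$, $\beta$ and $\eps$.
The order $s=O(k)$ is optimal, and as $\beta\to0$ the starting condition exhausts the largest sublevel set of the trace on which convergence can hold.
To our knowledge, this is the first convergence guarantee for an eigensolver with sketched inner products in which the search subspaces depend on the sketch and the sketch dimension is independent of the number of iterations.

The proof does not try to limit what the iterates learn about $S$.
The sketch acts on the iteration only through $k\times k$ matrices, and we regard these as arbitrary controls of bounded energy.
We show that everything reachable by such controls lies in one convex set, fixed before $S$ is drawn, whose Gaussian width is $O(\sqrt k)$ even though its dimension can be of order $m$.
That reachable sets of bilinear systems are thin is a familiar idea in control theory~\cite{BMS}; the Kolmogorov width estimates of~\cite{ZFB} quantify it over a finite time horizon.
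Here the bound must be uniform in the horizon and in the gap.
We obtain it from L\'evy's maximal inequality, applied to spectral projectors, and from estimates in the frequency domain.

The constant $c$ produced by this argument is large, so we also ask how much oversampling is really needed.
For Gaussian sketches and $k\to\infty$, the target subspace is stable as soon as $s-k$ exceeds an explicit measure of the coupling that $K$ creates between wanted and unwanted eigenvectors (Theorem~\ref{thm:threshold}).
The criterion is sharp (Theorem~\ref{thm:sharp}), and it holds with $s=2k$ whenever $\kappa<9/4$.
Finally, we show that no bound $s=O(k)$ is possible if optimally tuned momentum is added, or if the TraceMIN constraint is replaced by feedback of sketched Ritz values.

Section~\ref{sec:prelim} collects notation and facts on sketching, and Section~\ref{sec:alg} describes the iteration.
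Section~\ref{sec:conv} proves the main theorem.
Section~\ref{sec:critical} treats the critical sketch dimension, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\norm{\cdot}_2$ for the spectral norm, and $\norm{\Delta}_K=\norm{K^{1/2}\Delta}$.
The symbol $[C;W]$ denotes vertical concatenation.
Let $A[V_1,V_2]=[V_1,V_2]\diag\{\Lambda_1,\Lambda_2\}$ with $[V_1,V_2]$ orthogonal.
For $X\in\R^{m\times k}$ of full rank, put
\[
f(X)=\tr\bigl((X^\top X)^{-1}X^\top AX\bigr)-\tr\Lambda_1,\qquad \delta=\lambda_{k+1}-\lambda_k .
\]
The function $f$ depends only on $\Span\{X\}$.
Its critical points are the invariant subspaces of $A$, and its two lowest critical values are $0$ and $\delta$.

The preconditioner is an SPD matrix $K$ with
\begin{equation}\label{eq:equiv}
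A\preceq K\preceq\kappa A .
\end{equation}
It need not commute with $A$. We set
\[
K_{ij}=V_i^\top KV_j,\qquad h=\lambda_{\min}\bigl(K_{22}^{-1}(\Lambda_2-\lambda_kI)\bigr).
\]
All computations are in exact arithmetic.

\subsection{Randomized Sketching}

A matrix $S\in\R^{s\times m}$ is an $\eps$-subspace embedding for a subspace if $\bigl|\norm{Sx}^2-\norm{x}^2\bigr|\le\eps\norm{x}^2$ on that subspace.
We call $S$ a \emph{$\psi$-subgaussian sketch} if the rows of $\sqrt s\,S$ are independent, isotropic, and of subgaussian norm at most $\psi$.
Gaussian and dense random sign matrices are examples, with $\psi$ an absolute constant.
The definition is invariant under orthogonal changes of coordinates in $\R^m$.

The Gaussian width of a bounded set $\cT$ is $w(\cT)=\mathbb E\sup_{x\in\cT}g^\top x$, where $g$ is a standard Gaussian vector.
The matrix deviation inequality~\cite{LMPV} states that, with probability at least $1-2e^{-u^2}$,
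\[
\sup_{x\in\cT}\bigl|\norm{Sx}-\norm{x}\bigr|\le c_\psi\,s^{-1/2}\Bigl(w(\cT)+u\sup_{x\in\cT}\norm{x}\Bigr).
\]
Suppose $\cT=-\cT$ lies in the unit ball.
Applying the inequality to $\cT+\cT$, polarizing, and integrating the tail gives, for $p\ge2$,
\begin{equation}\label{eq:deviation}
\Bigl\lVert\,\sup_{x,y\in\cT}|x^\top(S^\top S-I)y|\,\Bigr\rVert_{L^p}\le c_\psi(\gamma+\gamma^2),
\qquad \gamma=\frac{w(\cT)+\sqrt p}{\sqrt s}.
\end{equation}
This is the only property of $S$ used in Section~\ref{sec:conv}.

\section{Preconditioned Sketched TraceMIN}\label{sec:alg}

\subsection{The Iteration}

The sTraceMIN method of~\cite{LL} replaces $X$ by $X-\Delta$, where
$\Pi_SA\Pi_S\Delta=\Pi_SAX$, $\Pi_S\Delta=\Delta$, and $\Pi_S=I-X(SX)^\dagger S$.
We replace $A$ by $K$ on the left-hand side, which amounts to one step of the usual constraint-preconditioned inner iteration.
With a multiplier $T\in\R^{k\times k}$, the correction equation becomes
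\begin{equation}\label{eq:corr}
K\Delta+XT=AX,\qquad (SX)^\top S\Delta=0 .
\end{equation}
For $S=I$ this is a block form of the correction of Olsen, J{\o}rgensen and Simons~\cite{OJS}, and we call it the unsketched method.
For $K=A$ it is exact sTraceMIN.
Algorithm~\ref{alg:main} solves~\eqref{eq:corr} without forming any Gram matrix of vectors of length $m$.

\begin{algorithm}[ht]
\caption{Preconditioned sketched TraceMIN}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Fixed sketch $S$, SPD matrices $A$ and $K$, initial block $X\in\R^{m\times k}$
\WHILE{not converged}
\STATE Whiten: compute a thin QR factorization $SX=\widetilde XR$ and set $X\gets XR^{-1}$
\STATE $M_1=K^{-1}X$, \ $M_2=K^{-1}AX$
\STATE $T=(\widetilde X^\top SM_1)^{-1}(\widetilde X^\top SM_2)$
\STATE $X\gets X-M_2+M_1T$
\ENDWHILE
\STATE Return the Ritz pairs of $A$ on $\Span\{X\}$
\end{algorithmic}
\end{algorithm}

A change of basis $X\to XR$ in~\eqref{eq:corr} gives $\Delta\to\Delta R$.
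The algorithm is thus an iteration on subspaces, unaffected by whitening or by the Schur rotations used in~\cite{LL}.

\begin{remark}[Shifts]
Replacing $A$ by $A+\sigma I$ changes only $T$ in~\eqref{eq:corr}, and leaves $f$, $\delta$ and $h$ unchanged.
It is therefore enough that~\eqref{eq:equiv} hold for some positive definite shift of $A$.
For example, the unpreconditioned choice $K=2\norm{A}_2I$ is covered with $\kappa=2$.
\end{remark}

\subsection{Graph Coordinates}\label{subsec:graph}

In the proofs we rotate and scale so that $A=\diag\{\Lambda_1,\Lambda_2\}$ and $\lambda_{k+1}=1$. Define
\[
J=K_{22}^{-1},\qquad B=J^{1/2}K_{21},\qquad H_i=J^{1/2}(\Lambda_2-\lambda_iI)J^{1/2},\quad 1\le i\le k .
\]
From~\eqref{eq:equiv}, $B^\top B\preceq K_{11}$ and $\Lambda_2-\lambda_kI\succeq\delta\Lambda_2$, we obtain
\begin{equation}\label{eq:basic}
\norm{J}_2\le1,\qquad \norm{B}_2^2\le\norm{K_{11}}_2\le\kappa,\qquad hI\preceq H_i\preceq I,\qquad \delta/\kappa\le h\le\delta<1 .
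\end{equation}
For $Y=[y_1,\dots,y_k]$, let
\[
\cH Y=[H_1y_1,\dots,H_ky_k],\qquad \cG Y=Y-\cH Y,\qquad \cE(Y)=\langle Y,\cH Y\rangle .
\]
When it exists, we represent a subspace by its \emph{graph basis} $X=[I;J^{1/2}Y]$, and write $Q=\cH Y$.
Then $AX-X\Lambda_1=[0;J^{-1/2}Q]$.

Every solution of~\eqref{eq:corr} solves, for some $E\in\R^{k\times k}$, the system
\begin{equation}\label{eq:pert}
K\Delta+XT=AX,\qquad X^\top\Delta=E .
\end{equation}
This system is uniquely solvable for every $E$, and we call $X\mapsto X-\Delta$ a \emph{step with defect $E$}.
With $\Delta=[C;J^{1/2}W]$ and $U=T-\Lambda_1$, it reads
\begin{equation}\label{eq:blocks}
W=Q-BC-JYU,\qquad U=-K_{11}C-B^\top W,\qquad C=E-Y^\top JW .
\end{equation}

We record the linearization of the sketched iteration at $Y=0$.
Suppose $SV_1$ has full rank, and put $\Gamma=(SV_1)^\dagger SV_2$.
At $Y=0$, the sketched constraint is $C=-\Gamma J^{1/2}W$.
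If $I-B\Gamma J^{1/2}$ is nonsingular, the iteration is therefore well defined and smooth near $Y=0$, and its derivative acts on the $i$th column by
\begin{equation}\label{eq:lin}
I-\widetilde H_i,\qquad \widetilde H_i=(I-B\Gamma J^{1/2})^{-1}H_i .
\end{equation}
For $S=I$ we have $\Gamma=0$, so the asymptotic convergence factor of the unsketched method is exactly $1-h$.

\section{Convergence Analysis}\label{sec:conv}

The proof of the main theorem has four parts.
\begin{enumerate}
\item Section~\ref{subsec:defect} shows that TraceMIN tolerates defects that are small in a weighted $\ell^2$ sense.
\item Section~\ref{subsec:norm} constructs a norm whose unit ball has Gaussian width $O(\sqrt k)$ and in which the operators of the iteration are bounded.
\item Section~\ref{subsec:reach} bounds the iterates in this norm, however the defects were chosen.
\item Section~\ref{subsec:main} deduces that the defects caused by the sketch are small, and closes the induction.
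\end{enumerate}
Throughout the section we fix $\beta,\eps\in(0,1)$ and a block $X_0$ with
\[
f_0=f(X_0)\le(1-\beta)\delta,\qquad\text{and set}\qquad \rho=1-(1-\eps)h\ge\eps .
\]
The letter $c$ denotes constants, at least $1$, that depend only on $\kappa,\beta,\eps,\psi$ and may change from line to line.
Note that $f_0\le\min\{1,\kappa h\}$, and that
\begin{equation}\label{eq:rho}
\rho-(1-x)\ge\eps x,\qquad \rho^2-(1-x)^2\ge\eps^2x,\qquad x\in[h,1].
\end{equation}

\subsection{TraceMIN with a Perturbed Constraint}\label{subsec:defect}

Call a subspace \emph{admissible} if $f\le(1-\beta/2)\delta$.
Let $\Theta$ denote its principal angles with $\Span\{V_1\}$.

\begin{lemma}[Trace and energy]\label{lem:energy}
Every subspace satisfies $\delta\norm{\sin\Theta}^2\le f$. An admissible subspace has a graph basis, and
\[
f\le\cE(Y)\le cf,\qquad h\,\cE(Y)\le\norm{Q}^2\le\cE(Y),\qquad \norm{Y}^2\le cf/h\le c .
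\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto the subspace. Since $\tr\Pi_{22}=\tr(I-\Pi_{11})=\norm{\sin\Theta}^2$,
\[
f=\tr\bigl((\Lambda_2-I)\Pi_{22}\bigr)+\tr\bigl((I-\Lambda_1)(I-\Pi_{11})\bigr)\ge\delta\norm{\sin\Theta}^2 .
\]
An admissible subspace therefore has a basis $[I;Z]$ with $\norm{Z}^2=\norm{\tan\Theta}^2\le2/\beta$.
We have $\Pi_{22}=Z(I+Z^\top Z)^{-1}Z^\top$ and $I-\Pi_{11}=Z^\top Z(I+Z^\top Z)^{-1}$.
Replacing these matrices by $ZZ^\top$ and $Z^\top Z$ turns the formula for $f$ into $\cE(Y)$.
Hence $f\le\cE(Y)\le(1+\norm{Z}_2^2)f$. The other bounds follow from~\eqref{eq:basic}.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
Consider a step with defect $E$ from the graph basis $X$ of an admissible subspace. Then
\begin{equation}\label{eq:solbound}
\norm{W}+\norm{U}\le2\kappa(\norm{Q}+\norm{E}),\qquad \norm{C}\le\norm{E}+\norm{Y}\norm{W}.
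\end{equation}
If $\norm{E}\le1/2$, then $X-\Delta$ has full rank and
\begin{equation}\label{eq:descent}
f(X-\Delta)\le f(X)-c^{-1}\norm{Q}^2+c\norm{E}^2 .
\end{equation}
If, in addition, the new subspace is admissible, then its graph coordinate is
\begin{equation}\label{eq:update}
Y_+=\cG Y+F,\qquad F=BC'+(\cG Y)C'+JYU',
\end{equation}
where $C',U'\in\R^{k\times k}$ and
\begin{equation}\label{eq:controls}
\norm{C'}+\norm{U'}\le c(\norm{Q}+\norm{E}),\qquad \norm{F}\le c(\norm{E}+\norm{Y}\norm{Q}).
\end{equation}
\end{lemma}

\begin{proof}
Pairing $K\Delta+XU=[0;J^{-1/2}Q]$ with $\Delta$ gives $\norm{\Delta}_K^2=\langle W,Q\rangle-\langle E,U\rangle$.
By~\eqref{eq:equiv}, $\norm{W}\le\sqrt\kappa\norm{\Delta}_A\le\sqrt\kappa\norm{\Delta}_K$.
Also $U=-[I,0]K\Delta$, so $\norm{U}\le\sqrt\kappa\norm{\Delta}_K$.
Thus $\norm{\Delta}_K\le\sqrt\kappa(\norm{Q}+\norm{E})$, and~\eqref{eq:solbound} follows.
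These estimates hold for arbitrary data $(Q,E)$ in the linear system~\eqref{eq:blocks}.
In particular, the solution $\Delta^0$ with zero defect satisfies $\norm{\Delta-\Delta^0}_K\le\sqrt\kappa\norm{E}$.
The first equation in~\eqref{eq:blocks}, with $E=0$, gives $\norm{Q}\le c\norm{\Delta^0}_K$.

Let $N=X^\top X$, so that $I\preceq N\preceq cI$. Set $E'=N^{-1}E$ and $\Delta'=(\Delta-XE')(I-E')^{-1}$. Then
\[
X^\top\Delta'=0,\qquad X-\Delta=(X-\Delta')(I-E'),\qquad \Delta'-\Delta=(\Delta-X)E'(I-E')^{-1}.
\]
Hence $X-\Delta$ has full rank. Since $\norm{K^{1/2}X}_2\le\sqrt\kappa+\norm{Y}$, we also get $\norm{\Delta'-\Delta^0}_K\le c\norm{E}$.
The Gram matrix of $(X-\Delta')N^{-1/2}$ is at least $I$. Using $\Delta'^\top AX=\Delta'^\top K\Delta^0$ and $A\preceq K$, we find
\begin{align*}
f(X-\Delta)&\le\norm{(X-\Delta')N^{-1/2}}_A^2-\tr\Lambda_1\\
&\le f(X)-\norm{\Delta^0N^{-1/2}}_K^2+\norm{(\Delta'-\Delta^0)N^{-1/2}}_K^2 .
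\end{align*}
This proves~\eqref{eq:descent}.

If the new subspace is admissible, with graph basis $X_+$, then $X-\Delta=X_+(I-C)$.
Multiplication by $X^\top$ gives $(I-C)^{-1}=(N-E)^{-1}X^\top X_+$, whose spectral norm is at most $c$.
Moreover, $Y_+(I-C)=Y-W=\cG Y+BC+JYU$.
This is~\eqref{eq:update} with $C'=C(I-C)^{-1}$ and $U'=U(I-C)^{-1}$, and~\eqref{eq:controls} follows from~\eqref{eq:solbound}.
\end{proof}

\begin{lemma}[Stability under small defects]\label{lem:stable}
There is $\eta>0$, depending only on $\kappa,\beta,\eps$, with the following property.
Take $n\ge0$ steps from $X_0$ with defects satisfying
\begin{equation}\label{eq:small}
\sum_{t<n}\rho^{-2t}\norm{E_t}^2\le\eta^2f_0 .
\end{equation}
Then the subspaces with indices $t\le n$ are admissible, $f_t\le c\rho^{2t}f_0$ for $t\le n$, and
\[
\sum_{t\le n}\rho^{-2t}\norm{Q_t}^2\le cf_0 .
\]
\end{lemma}

\begin{proof}
Take $\eta\le1/2$, so that $\norm{E_t}\le1/2$.
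While the subspaces are admissible, Lemma~\ref{lem:energy} and~\eqref{eq:descent} give $f_{t+1}\le(1-h/c)f_t+c\norm{E_t}^2$, and hence
\[
f_t\le\bigl((1-h/c)^t+c\eta^2\bigr)f_0 .
\]
If $c\eta^2\le\beta/2$, induction shows that all the subspaces are admissible.
It follows that $\norm{Y_t}^2\le c\bigl((1-h/c)^t+\eta^2\bigr)$. Summing~\eqref{eq:descent} gives $\sum_{t<n}\norm{Q_t}^2\le cf_0$.

To obtain the sharp rate, we use $\cE_t=\cE(Y_t)$.
By~\eqref{eq:rho}, $\cE(\cG Y)\le\rho^2\cE(Y)-\eps^2\norm{Q}^2$. Therefore~\eqref{eq:update} and~\eqref{eq:controls} give
\begin{align*}
\cE_{t+1}&\le\rho^2\cE_t-\eps^2\norm{Q_t}^2+2\norm{Q_t}\norm{F_t}+\norm{F_t}^2\\
&\le\rho^2\cE_t-\bigl(\eps^2/2-c\norm{Y_t}^2\bigr)\norm{Q_t}^2+c\norm{E_t}^2 .
\end{align*}
After decreasing $\eta$, the factor in parentheses is at least $\eps^2/4$ for $t\ge t_1$, where $t_1\le c/h$.
For $t<t_1$ it is at least $-c$, and $\rho^{-2t}\le c$ because $-\log\rho\le h/\eps$.
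Multiplying by $\rho^{-2t-2}$ and summing, we obtain for $j\le n$
\[
\rho^{-2j}\cE_j+\frac{\eps^2}{4}\sum_{t<j}\rho^{-2t}\norm{Q_t}^2
\le\cE_0+c\sum_{t<n}\norm{Q_t}^2+c\eta^2f_0\le cf_0 .
\]
Both claims follow, since $f_j\le\cE_j$ and $\norm{Q_n}^2\le\cE_n$.
\end{proof}

\subsection{A Nearly Invariant Set of Small Width}\label{subsec:norm}

The recursion~\eqref{eq:update} involves the noncommuting matrices $J,H_1,\dots,H_k$, which may have no common proper invariant subspace.
We use a nearly invariant set instead.

Let $y_{0,i}$ be the columns of $Y_0$.
Let $\mathcal U\subseteq\R^{m-k}$ be spanned by the columns of $B$ and the vectors $u_i=H_i^{1/2}y_{0,i}$, so that $\dim\mathcal U\le2k$.
Let $\Pi_i(x)$ be the spectral projector of $H_i$ for the interval $[x,\infty)$, and put
\[
\mathcal O=\{J\}\cup\{\Pi_i(x):1\le i\le k,\ x\in\R\}.
\]
Define
\[
\cA_0=\{u\in\mathcal U:\norm{u}\le1\},\qquad
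\cA_{j+1}=\{Oa:O\in\mathcal O,\ a\in\cA_j\},\qquad
\cA=\bigcup_{j\ge0}4^{-j}\cA_j .
\]
This symmetric subset of the unit ball depends only on $A$, $K$ and $\Span\{X_0\}$.

\begin{lemma}[Width of $\cA$]\label{lem:width}
We have $w(J^{1/2}\cA)\le w(\cA)\le6\sqrt k$.
\end{lemma}

\begin{proof}
The function $p_j(g)=\sup_{a\in\cA_j}g^\top a$ is a $1$-Lipschitz seminorm, and $p_{j+1}(g)=\max_{O\in\mathcal O}p_j(Og)$.
Fix $i$ and let $g$ be standard Gaussian.
As $x$ decreases, the vectors $\Pi_i(x)g$ are the partial sums of the components of $g$ in the eigenspaces of $H_i$.
These components are independent and symmetric.
L\'evy's inequality~\cite[Proposition~2.3]{LT} states that the maximum of the norms of such partial sums exceeds any level with at most twice the probability that the norm of the full sum does. Thus
\[
\mathbb E\max_xp_j(\Pi_i(x)g)\le2\,\mathbb Ep_j(g).
\]
If $O$ is a symmetric contraction, then $g$ has the law of $Og+(I-O^2)^{1/2}g'$, with $g'$ an independent copy.
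Jensen's inequality gives $\mathbb Ep(Og)\le\mathbb Ep(g)$ for every seminorm $p$.
This handles $O=J$, and with $O=J^{1/2}$ it proves the first inequality of the lemma.

Hence $p_{j+1}$ is the maximum of $k+1$ functions that are $1$-Lipschitz and have mean at most $2w(\cA_j)$.
By Gaussian concentration,
\[
w(\cA_{j+1})\le2w(\cA_j)+\sqrt{2\log(k+1)} .
\]
Since $w(\cA_0)\le\sqrt{2k}$, we get $w(\cA_j)\le2^{j+1}\sqrt{2k}$, and so $w(\cA)\le\sum_j4^{-j}w(\cA_j)\le4\sqrt{2k}$.
\end{proof}

On the complex span of $\cA$, define the atomic norm
\[
\norm{y}_*=\inf\Bigl\{\sum_l|\alpha_l|:\ y=\sum_l\alpha_la_l,\ \alpha_l\in\mathbb C,\ a_l\in\cA\Bigr\}.
\]
For a block with columns in this span, put $\norm{Y}_*^2=\sum_i\norm{y_i}_*^2$.
By construction, $\norm{Oy}_*\le4\norm{y}_*$ for $O\in\mathcal O$, and $\norm{u}_*=\norm{u}$ for $u\in\mathcal U$.
For complex $k\times k$ matrices $C$, the triangle and Cauchy--Schwarz inequalities give
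\begin{equation}\label{eq:star}
\norm{YC}_*\le\norm{Y}_*\norm{C},\qquad \norm{BC}_*\le2\sqrt\kappa\norm{C}.
\end{equation}
For smooth $\varphi$ we have $\varphi(H_i)=\varphi(h)I+\int_h^1\varphi'(x)\Pi_i(x)\,dx$, and therefore
\begin{equation}\label{eq:calculus}
\norm{\varphi(H_i)y}_*\le4\norm{\varphi}_{\mathrm{BV}}\norm{y}_*,\qquad
\norm{\varphi}_{\mathrm{BV}}=|\varphi(h)|+\int_h^1|\varphi'(x)|\,dx .
\end{equation}
In particular, $\norm{\cG Y}_*\le8\norm{Y}_*$.

\subsection{Trajectories under Arbitrary Feedback}\label{subsec:reach}

A direct estimate of~\eqref{eq:update} in the time domain would lose a factor $\log(1/h)$, so we pass to generating functions.
Integrals in $\omega$ are over the unit circle, with normalized arc length.
For sequences of blocks indexed by $t\ge0$, define
\[
\widehat F(\omega)=\sum_{t\ge0}\rho^{-t}F_t\,\omega^t,\qquad
\seq{F}_2=\Bigl(\int\norm{\widehat F(\omega)}_*^2\,d\omega\Bigr)^{1/2},\qquad
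\seq{Y}_1=\inf_\Omega\int\norm{\Omega(\omega)}_*\,d\omega .
\]
The infimum is over continuous $\Omega$ such that
\begin{equation}\label{eq:repr}
Y_t=\rho^t\int\Omega(\omega)\,\omega^{-t}\,d\omega\qquad\text{for all }t\ge0 .
\end{equation}
Clearly $\norm{Y_t}_*\le\seq{Y}_1$.
Let $(C_t)$ be a finitely supported sequence of $k\times k$ matrices.
The transform of $(Y_tC_t)$ is the convolution of $\Omega$ with $\sum_tC_t\omega^t$.
By~\eqref{eq:star}, Young's inequality and Parseval's identity,
\begin{equation}\label{eq:product}
\seq{(Y_tC_t)}_2\le\seq{Y}_1\Bigl(\sum_t\norm{C_t}^2\Bigr)^{1/2}.
\end{equation}

We call $L_t=\cG^tY_0$ the \emph{free response}.
The \emph{response to} a finitely supported sequence $F$ is the solution of $P_0=0$, $P_{t+1}=\cG P_t+F_t$.

\begin{lemma}[Linear estimates]\label{lem:linear}
We have $\seq{L}_1\le c$. The response $P$ to $F$ satisfies
\[
\seq{P}_1\le c\,h^{-1/2}\seq{F}_2,\qquad \seq{\cH P}_2\le c\,\seq{F}_2 .
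\]
\end{lemma}

\begin{proof}
Put $z=\rho/\omega$ and let $x\in[h,1]$.
By~\eqref{eq:rho}, $|z-1+x|\ge\eps x$, while $|z-1|\le|z-1+x|+x$.
Also $|z-1|^2=(1-\rho)^2+\rho|\omega-1|^2\ge\eps|\omega-1|^2$. Hence
\begin{equation}\label{eq:resolvent}
|z-1+x|\ge\frac\eps3\bigl(x+|z-1|\bigr),\qquad \int\frac{d\omega}{(x+|z-1|)^2}\le\frac cx .
\end{equation}

The $i$th column of $\widehat P(\omega)$ is $\varphi(H_i)$ times that of $\widehat F(\omega)$, where $\varphi(x)=1/(z-1+x)$.
By~\eqref{eq:resolvent}, $\norm{\varphi}_{\mathrm{BV}}\le c/(h+|z-1|)$.
Since $x\varphi(x)=1-(z-1)\varphi(x)$, we also have $\norm{x\varphi}_{\mathrm{BV}}\le c$.
Now~\eqref{eq:calculus} gives the bound on $\seq{\cH P}_2$.
Taking $\Omega=\widehat P$ and applying the Cauchy--Schwarz inequality and~\eqref{eq:resolvent} gives the bound on $\seq{P}_1$.

The $i$th column of $L_t$ is $(I-H_i)^tH_i^{-1/2}u_i$.
By the Fourier expansion of the Poisson kernel, $L$ has the representation~\eqref{eq:repr} in which the $i$th column of $\Omega(\omega)$ is $\chi(H_i)u_i$, with
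\[
\chi(x)=x^{-1/2}\,\frac{\rho^2-(1-x)^2}{|z-1+x|^2}.
\]
The numerator lies in $[0,2x]$, so~\eqref{eq:resolvent} gives
\[
|\chi(h)|\le\frac{c\,h^{1/2}}{(h+|z-1|)^2},\qquad |\chi'(x)|\le\frac{c\,x^{-1/2}}{(x+|z-1|)^2}.
\]
Consequently $\int\norm{\chi}_{\mathrm{BV}}\,d\omega\le ch^{-1/2}+c\int_h^1x^{-3/2}dx\le ch^{-1/2}$.
As $\sum_i\norm{u_i}_*^2=\cE(Y_0)\le ch$, we conclude that $\seq{L}_1\le c$.
\end{proof}

In the next result the controls are arbitrary apart from their size. In particular, they may depend on $S$ in any way.

\begin{proposition}[Uniform bound on the reachable set]\label{prop:reach}
Let $(C_t')$ and $(U_t')$ be finitely supported sequences of $k\times k$ matrices.
Put $a_t=\norm{C_t'}+\norm{U_t'}$ and suppose that $\sum_t\rho^{-2t}a_t^2\le Mf_0$.
Let $(Y_t)$ solve
\[
Y_{t+1}=\cG Y_t+F_t,\qquad F_t=BC_t'+(\cG Y_t)C_t'+JY_tU_t',
\]
and write $Y=L+P$. Then
\[
\seq{Y}_1\le c_M,\qquad \seq{\cH P}_2\le c_M\sqrt{f_0},
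\]
where $c_M$ depends only on $M,\kappa,\beta,\eps$.
\end{proposition}

\begin{proof}
Let $\zeta>0$ be a constant to be chosen.
Split the nonnegative integers into consecutive intervals $I_1,\dots,I_r$, each as long as possible subject to
\[
\sum_{t\in I_j,\ t>\min I_j}a_t^2\le\zeta^2h .
\]
For $j<r$, the sum of $a_t^2$ over $\min I_j<t\le\min I_{j+1}$ exceeds $\zeta^2h$.
These ranges are disjoint, and $\sum_ta_t^2\le M\kappa h$. Hence $r\le1+M\kappa/\zeta^2$.

Let $F^j$ be the restriction of $F$ to $I_j$, let $P^j$ be the response to $F^j$, and put $\phi_j=\seq{F^j}_2<\infty$.
On $I_j$ we have $Y=L+\sum_{l<j}P^l+P^j$, and $P^j$ vanishes at $\min I_j$.
By~\eqref{eq:star}, \eqref{eq:product} and the boundedness of $\cG$ and $J$ in $\norm{\cdot}_*$,
\[
\phi_j\le c\sqrt{Mf_0}\Bigl(1+\seq{L}_1+\sum_{l<j}\seq{P^l}_1\Bigr)+c\,\zeta\sqrt h\,\seq{P^j}_1 .
\]
Lemma~\ref{lem:linear} and $f_0\le\kappa h$ turn this into
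\[
\phi_j\le c\sqrt M\Bigl(\sqrt{f_0}+\sum_{l<j}\phi_l\Bigr)+c\,\zeta\phi_j .
\]
Choose $\zeta$ so that $c\zeta=1/2$.
Induction gives $\sum_j\phi_j\le(1+2c\sqrt M)^r\sqrt{f_0}$, and thus $\seq{F}_2\le c_M\sqrt{f_0}$.
A final application of Lemma~\ref{lem:linear} completes the proof.
\end{proof}

\subsection{Convergence with a Fixed Sketch}\label{subsec:main}

We now bring in the sketch. Put $D=S^\top S-I$ and
\[
\cT=\{[u;0]:u\in\R^k,\ \norm{u}\le1\}\cup\{[0;J^{1/2}a]:a\in\cA\}.
\]
By Lemma~\ref{lem:width}, $w(\cT)\le7\sqrt k$.
Let $v_{t,i}$ be the $i$th column of $[0;J^{1/2}\cH L_t]$. These vectors do not depend on $S$. Define
\[
\xi_1=\sup_{x,y\in\cT}|x^\top Dy|,\qquad
\xi_2^2=\frac1{f_0}\sum_{t\ge0}\sum_{i=1}^k\rho^{-2t}\sup_{x\in\cT}|x^\top Dv_{t,i}|^2,
\]
with $\xi_2=0$ if $f_0=0$.

\begin{lemma}[The good event]\label{lem:event}
For every $\xi_0>0$ there is $c'$, depending only on $\xi_0,\kappa,\beta,\eps,\psi$, such that a $\psi$-subgaussian sketch with $s\ge c'k$ rows satisfies $\xi_1+\xi_2\le\xi_0$ with probability at least $1-e^{-s/c'}$.
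\end{lemma}

\begin{proof}
Let $p\ge2$, and suppose that $\gamma=\sqrt{(k+p)/s}\le1$.
By~\eqref{eq:deviation}, $\norm{\xi_1}_{L^p}\le c\gamma$.
Applied to $\cT\cup\{\pm v/\norm{v}\}$, the same inequality bounds the $L^p$ norm of $\sup_{x\in\cT}|x^\top Dv|$ by $c\gamma\norm{v}$ for each fixed $v$.
By~\eqref{eq:rho}, $\sum_t\rho^{-2t}x^2(1-x)^{2t}\le x/\eps^2$ on $[h,1]$, so
\[
\sum_{t,i}\rho^{-2t}\norm{v_{t,i}}^2\le\cE(Y_0)/\eps^2\le cf_0 .
\]
The triangle inequality in $L^{p/2}$ gives $\norm{\xi_2}_{L^p}\le c\gamma$.
Take $p=2s/c'\ge2$, so that $\gamma^2\le3/c'$.
For $c'$ large enough, $\norm{\xi_1+\xi_2}_{L^p}\le\xi_0/e$, and Markov's inequality bounds the failure probability by $e^{-p}$.
\end{proof}

\begin{theorem}[One sketch for all iterations]\label{thm:main}
For all $\kappa\ge1$, $\beta,\eps\in(0,1)$ and $\psi$, there is a constant $c$ with the following property.
Let $A$ and $K$ be SPD matrices of any size satisfying~\eqref{eq:equiv}, with $\lambda_k<\lambda_{k+1}$, and let
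\[
f(X_0)\le(1-\beta)(\lambda_{k+1}-\lambda_k).
\]
Let $S$ be a $\psi$-subgaussian sketch with $s\ge ck$ rows, independent of $A$, $K$ and $\Span\{X_0\}$.
Then, with probability at least $1-e^{-s/c}$, the iterates of Algorithm~\ref{alg:main} have the following properties for all $t\ge0$ simultaneously:
\begin{enumerate}
\item the correction equation~\eqref{eq:corr} at $X_t$ has a unique solution;
\item $S$ is an $\eps$-subspace embedding for $\Span\{X_t\}$;
\item $(\lambda_{k+1}-\lambda_k)\norm{\sin\Theta(X_t,V_1)}^2\le f(X_t)\le c\,\bigl(1-(1-\eps)h\bigr)^{2t}f(X_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event $\xi_1+\xi_2\le\xi_0$ of Lemma~\ref{lem:event}, where $\xi_0$ is a small constant to be chosen.
The rest of the argument is deterministic.
We use graph bases and prove by induction on $n$ that the first $n$ steps are uniquely defined and that their defects $E_t=X_t^\top\Delta_t$ satisfy~\eqref{eq:small}.
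For $n=0$ there is nothing to prove. Assume the claim for $n$.

\emph{Step 1: the iterates are bounded in $\norm{\cdot}_*$.}
By Lemma~\ref{lem:stable} and~\eqref{eq:controls}, the matrices $C_t',U_t'$ with $t<n$, extended by zero, satisfy the hypothesis of Proposition~\ref{prop:reach} with $M\le c$.
The resulting sequence $Y=L+P$ agrees with the actual iterates for $t\le n$, and
\begin{equation}\label{eq:bounded}
\norm{Y_t}_*\le\seq{Y}_1\le c,\qquad \seq{\cH P}_2\le c\sqrt{f_0}.
\end{equation}
Let $t\le n$ and let $u\in\R^k$ be a unit vector. Expanding $X_tu$ in elements of $\cT$ gives
\[
|(X_tu)^\top DX_tu|\le\xi_1(1+\norm{Y_t}_*)^2\le c\,\xi_0 .
\]
Since $\norm{X_tu}\ge1$, property~2 holds for $t\le n$ when $c\xi_0\le\eps$.
The same expansion, applied column by column, gives for real blocks $C$ and $W$
\begin{equation}\label{eq:bilinear}
\norm{X_t^\top D[C;J^{1/2}W]}\le c\,\xi_1(\norm{C}+\norm{W}_*).
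\end{equation}

\emph{Step 2: the correction equation is solvable.}
Fix $t\le n$, and let $\Delta(E)$ solve~\eqref{eq:pert} at $X_t$.
It solves~\eqref{eq:corr} if and only if $E=-X_t^\top D\Delta(E)$.
By~\eqref{eq:blocks}, this equation is
\[
E=E_t^0-X_t^\top D\bigl[C;-J^{1/2}(BC+JY_tU)\bigr],\qquad E_t^0=-X_t^\top D[0;J^{1/2}Q_t].
\]
The last term of the equation for $E$ is linear in $(Q_t,E)$.
By~\eqref{eq:bilinear}, \eqref{eq:star} and~\eqref{eq:solbound}, its norm is at most $c\xi_1(\norm{Q_t}+\norm{E})$.
If $c\xi_0\le1/2$, the equation thus has a unique solution $E_t$, and
\begin{equation}\label{eq:defect}
\norm{E_t}\le2\norm{E_t^0}+c\,\xi_1\norm{Q_t}.
\end{equation}

\emph{Step 3: the defects are small.}
Split $E_t^0=E_t^L+E_t^P$ according to $Q_t=\cH L_t+\cH P_t$.
We have $\norm{X_t^\top Dv}\le(1+\norm{Y_t}_*)\sup_{x\in\cT}|x^\top Dv|$ for $v\in\R^m$, so
\[
\sum_{t\le n}\rho^{-2t}\norm{E_t^L}^2\le c\,\xi_2^2f_0 .
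\]
For the other part, let $R_t=D[0;J^{1/2}\cH P_t]$.
For any fixed complex block $\Omega_0$ with columns in the span of $\cA$, Parseval's identity and the definition of $\xi_1$ give
\begin{align*}
\sum_t\rho^{-2t}\norm{[I;0]^\top R_t}^2&\le\xi_1^2\,\seq{\cH P}_2^2,\\
\sum_t\rho^{-2t}\norm{[0;J^{1/2}\Omega_0]^\top R_t}^2&\le\xi_1^2\,\norm{\Omega_0}_*^2\,\seq{\cH P}_2^2 .
\end{align*}
By~\eqref{eq:repr}, $X_t=[I;0]+\int(\rho/\omega)^t\,[0;J^{1/2}\Omega(\omega)]\,d\omega$, and $|\rho/\omega|\le1$.
Minkowski's integral inequality and~\eqref{eq:bounded} now yield
\[
\Bigl(\sum_{t\le n}\rho^{-2t}\norm{E_t^P}^2\Bigr)^{1/2}\le\xi_1\bigl(1+\seq{Y}_1\bigr)\seq{\cH P}_2\le c\,\xi_1\sqrt{f_0}.
\]
Combining these bounds with~\eqref{eq:defect} and Lemma~\ref{lem:stable}, we obtain
\[
\sum_{t\le n}\rho^{-2t}\norm{E_t}^2\le c\,\xi_0^2f_0 .
\]
None of the constants depends on $n$.
If $c\xi_0^2\le\eta^2$, this is~\eqref{eq:small} for $n+1$, and the induction is complete.
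Property~3 follows from Lemmas~\ref{lem:energy} and~\ref{lem:stable}.
\end{proof}

\begin{remark}[On the hypotheses]
Whitening requires $s\ge k$, so the order of $s$ cannot be reduced.
One cannot take $\beta=0$, because there is an invariant subspace with $f=\delta$, at which $\Delta=0$ solves~\eqref{eq:corr}.
For $k=1$, the condition $f(X_0)<\delta$ says that the initial Rayleigh quotient is below $\lambda_2$, as in the classical theory of preconditioned eigensolvers~\cite{KN}.
\end{remark}

\begin{remark}[Sketched extraction]
Letting $t\to\infty$ shows that $S$ embeds $\Span\{V_1\}$.
Hence~\cite[Theorem~9]{LL} applies for large $t$.
If $j<k$ and $\lambda_j<\lambda_{j+1}$, the span of the first $j$ sketched Schur vectors therefore converges to the corresponding invariant subspace with the same geometric factor $\rho$.
\end{remark}

\section{The Critical Sketch Dimension}\label{sec:critical}

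In this section $S$ has independent $N(0,1/s)$ entries.
Let $r_S=\max_i r(I-\widetilde H_i)$, where $r(\cdot)$ is the spectral radius and $\widetilde H_i$ is defined in~\eqref{eq:lin}.
If $r_S<1$, the iteration converges with asymptotic factor at most $r_S$ from every start sufficiently near $\Span\{V_1\}$.
If $r_S>1$, the target is linearly unstable.

\subsection{An Explicit Stability Criterion}

For $\eps\in(0,1]$ and $\rho=1-(1-\eps)h$, define
\[
\Phi_i(z)=(z-1)\bigl((z-1)K_{22}+\Lambda_2-\lambda_iI\bigr)^{-1}K_{21},\qquad
\tau(\rho)=\max_{1\le i\le k}\ \max_{|z|=\rho}\norm{\Phi_i(z)}^2 .
\]
The number $\tau(\rho)$ vanishes when $K_{21}=0$, and in particular for exact solves.

\begin{theorem}[Sufficient oversampling]\label{thm:threshold}
Fix $\kappa\ge1$, $\eps\in(0,1]$ and $\theta>0$.
Consider any sequence of problems satisfying~\eqref{eq:equiv}, with $k\to\infty$ and $h\ge e^{-k}$. If
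\[
s-k\ge\max\{(1+\theta)\tau(\rho),\ \theta k\},
\]
then, with probability tending to one, the iteration is well defined near $\Span\{V_1\}$ and $r_S<\rho$.
\end{theorem}

\begin{proof}
Constants in this proof depend only on $\kappa,\eps,\theta$.
Put $G_l=\sqrt s\,SV_l$ for $l=1,2$, and $\Sigma=(G_1^\top G_1)^{1/2}$.
Then $\Gamma=\Sigma^{-1}G$, where $G=\Sigma^{-1}G_1^\top G_2$ is a standard Gaussian matrix independent of $\Sigma$.
In graph coordinates,
\[
\Phi_i(z)=J^{1/2}(z-1)\bigl((z-1)I+H_i\bigr)^{-1}B .
\]
By~\eqref{eq:lin}, if $z$ is an eigenvalue of $I-\widetilde H_i$ with $|z|\ge\rho$, then $1$ is an eigenvalue of $\Gamma\Phi_i(z)$.
The same conclusion holds with $z=\infty$ if $I-B\Gamma J^{1/2}$ is singular.
The matrix $\Gamma\Phi_i(z)$ is similar to $M_i(z)=G\Phi_i(z)\Sigma^{-1}$, which is analytic for $\rho\le|z|\le\infty$.
By the maximum principle, it suffices to find $j$ such that $\norm{M_i(z)^j}_2\le1/2$ for all $i$ and all $|z|=\rho$.

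\emph{One point.}
Fix $i$ and $z$, and put $\Phi=\Phi_i(z)$, $\Psi=\Phi\Sigma^{-1}$ and $M=G\Psi$.
Say that an event is \emph{likely} if its complement has probability at most $ck^ce^{-\sqrt k/c}$.
Since $s\ge(1+\theta)k$, it is likely that $\norm{\Sigma^{-1}}_2\le c/\sqrt k$.
By~\eqref{eq:resolvent}, $\norm{\Phi}_2\le c$, so then $\norm{\Psi}_2\le c/\sqrt k$.
For a fixed real unit vector $u$, the variable $1/(u^\top\Sigma^{-2}u)$ is $\chi^2$ with $s-k+1$ degrees of freedom.
Applying this to the eigenvectors of $\operatorname{Re}(\Phi^*\Phi)$, we see that it is likely that
\[
\norm{\Psi}^2=\tr\bigl(\Sigma^{-2}\operatorname{Re}(\Phi^*\Phi)\bigr)
\le\frac{\sqrt{1+\theta}\,\norm{\Phi}^2}{s-k}\le\vartheta^2,\qquad \vartheta=(1+\theta)^{-1/4}<1 .
\]
Condition on such a $\Sigma$.
The real and imaginary parts of the columns of $\Psi$ span a space of dimension at most $2k$, so $\norm{M}_2\le c$ is likely.

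To bound $M^j$, we use the standard device of revealing a Gaussian matrix one direction at a time.
Fix a unit vector $v$ and put $w_0=\Psi v$ and $w_{l+1}=\Psi Gw_l$, so that $M^jv=Gw_{j-1}$.
Choose real orthonormal vectors $q_1,\dots,q_{2j}$ successively, so that $w_l$ lies in the complex span of $q_1,\dots,q_{2l+2}$ and $q_{2l+1},q_{2l+2}$ depend only on $Gq_1,\dots,Gq_{2l}$.
If $m-k<2j$, first append zero rows to $\Psi$ and independent Gaussian columns to $G$.
By rotational invariance, $G'=G[q_1,\dots,q_{2j}]$ is a standard Gaussian $k\times2j$ matrix, and
\[
\norm{M^jv}\le\norm{G'}_2\,\norm{\Psi G'}_2^{\,j-1}\,\norm{\Psi}_2 .
\]
We have $\norm{\Psi^*\Psi}_2\le c/k$ and $\norm{\Psi^*\Psi}^2\le c/k$.
For $j=O(\log k)$, the Hanson--Wright inequality shows that all entries of $(\Psi G')^*\Psi G'-\norm{\Psi}^2I$ are likely to be at most $k^{-1/4}$ in modulus.
For large $k$ this gives $\norm{\Psi G'}_2^2\le\vartheta^2+2jk^{-1/4}\le\vartheta$.
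It is also likely that $\norm{G'}_2\le2\sqrt k$.
Let $v$ range over the coordinate vectors, and take $j=\lceil c\log k\rceil$ with $c$ large enough. It is then likely that
\begin{equation}\label{eq:point}
\norm{M}_2\le c,\qquad \norm{M^j}_2\le c\sqrt k\,\vartheta^{(j-1)/2}\le1/4 .
\end{equation}

\emph{All points.}
By~\eqref{eq:resolvent}, $\norm{\Phi_i'(z)}\le c\sqrt k/(h+|z-1|)$ on $|z|=\rho$.
Each curve $z\mapsto\Phi_i(z)$ thus has length at most $c\sqrt k\log(2/h)\le ck^2$.
For a constant $p>8$, cut the $k$ curves into at most $ck^{3+p}$ arcs of length at most $k^{-p}$, and choose one point on each.
With probability tending to one, \eqref{eq:point} holds at all these points and $\norm{\Sigma^{-1}}_2\le1$.

The oscillation of $G\Phi_i$ on an arc is at most $\int\norm{G\Phi_i'(z)}\,|dz|$, whose second moment is at most $k^{1-2p}$.
By Markov's inequality, all these oscillations are at most $k^{-p/4}$, except with probability $ck^{4-p/2}$.
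The oscillation of $M_i^j$ on each arc is then at most $j(c+1)^jk^{-p/4}$.
Since $j=O(\log k)$, this is below $1/4$ when $p$ and then $k$ are large enough.
\end{proof}

\begin{corollary}[Twofold oversampling]\label{cor:two}
We have
\[
\tau(1)\le4(\sqrt\kappa-1)^2\,\frac{\lambda_1+\dots+\lambda_k}{\lambda_{k+1}} .
\]
In particular, if $\kappa<9/4$ is fixed, $h\ge e^{-k}$ and $s=2k$, then $r_S<1$ with probability tending to one as $k\to\infty$.
\end{corollary}

\begin{proof}
For $|z|=1$ and $z\ne1$, we have $\operatorname{Re}(1/(z-1))=-1/2$.
Hence $|(z-1)/(z-1+x)|\le2$ for $x\in[h,1]$, and $\tau(1)\le4\tr(K_{12}K_{22}^{-1}K_{21})$ in the normalization $\lambda_{k+1}=1$.
We bound this trace by a standard Kantorovich-type argument.
The matrix $\widetilde K=A^{-1/2}KA^{-1/2}$ has its spectrum in $[1,\kappa]$, so $\kappa\widetilde K^{-1}\preceq(1+\kappa)I-\widetilde K$. Therefore
\[
\widetilde K_{12}\widetilde K_{22}^{-1}\widetilde K_{21}
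=\widetilde K_{11}-\bigl((\widetilde K^{-1})_{11}\bigr)^{-1}
\preceq\widetilde K_{11}-\kappa\bigl((1+\kappa)I-\widetilde K_{11}\bigr)^{-1}
\preceq(\sqrt\kappa-1)^2I .
\]
Multiply on both sides by $\Lambda_1^{1/2}$ and take the trace.
The last claim follows from Theorem~\ref{thm:threshold} with $\eps=1$.
\end{proof}

\subsection{Sharpness and Unstable Variants}

For $b>0$, $h\in(0,1/3]$ and any $m>2k$, consider
\begin{equation}\label{eq:family}
A=\diag\Bigl\{\tfrac12I_k,\ I_k,\ \tfrac1{2(1-h)}I_{m-2k}\Bigr\},\qquad
K=A+\tfrac12[bI_k;I_k;0]\,[bI_k;I_k;0]^\top .
\end{equation}
Then~\eqref{eq:equiv} holds with $\kappa=b^2+3/2$, and $H_i=\diag\{\frac13I,hI\}$.
Also $\Phi_i(z)=b\,(3+1/(z-1))^{-1}[I_k;0]$, so that $\tau(1)=4b^2k/25$.

We use this family both to test Theorem~\ref{thm:threshold} and to study the heavy-ball iteration~\cite{Pol}
\begin{equation}\label{eq:momentum}
X_{t+1}=X_t-\alpha\Delta_t+\mu(X_t-X_{t-1}),\qquad
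\alpha=\frac4{(1+\sqrt h)^2},\quad \mu=\Bigl(\frac{1-\sqrt h}{1+\sqrt h}\Bigr)^2,
\end{equation}
where $\Delta_t$ solves~\eqref{eq:corr} at $X_t$.
Linearized at $X_t=X_{t-1}=V_1$, the columns of its graph coordinate obey
\begin{equation}\label{eq:momlin}
y_{t+1}=(I-\alpha\widetilde H_i)y_t+\mu(y_t-y_{t-1}).
\end{equation}
The parameters are the optimal ones for the interval $[h,1]$, and without sketching they give the accelerated factor $(1-\sqrt h)/(1+\sqrt h)$.

We need one consequence of the inhomogeneous circular law; see~\cite{CHNR} for the deterministic approximation of the eigenvalue distribution and~\cite{AEK} for the positivity of its density.
Suppose a real $k\times k$ matrix has independent centered Gaussian entries with variances between $1/(ck)$ and $c/k$, and the spectral radius of the matrix of variances tends to $R^2$.
Then every fixed open set that meets the disk $|\gamma|<R$ contains an eigenvalue with probability tending to one.

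\begin{theorem}[Necessary oversampling]\label{thm:sharp}
Consider~\eqref{eq:family} with $b$ and $h$ fixed, $k\to\infty$ and $s/k\to\nu\in(1,\infty)$.
The following statements hold with probability tending to one.
\begin{enumerate}
\item If $\nu>1+\tau(1)/k$, then $r_S<1$. If $\nu<1+\tau(1)/k$, then $r_S>1$.
\item If $b=1$ and $2\le\nu\le1+1/(1024h)$, then~\eqref{eq:momlin} has an exponentially growing solution.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $\widetilde H_i$ is similar to $(K_{22}-K_{21}\Gamma)^{-1}(\Lambda_2-\frac12I)$, which exists almost surely and is block triangular.
Its eigenvalues are $h$ and the numbers $x=1/(3-b\gamma)$, where $\gamma$ runs over the eigenvalues of the matrix $\Gamma_0$ formed by the first $k$ columns of $\Gamma$.

Condition on the matrix $\Sigma$ from the proof of Theorem~\ref{thm:threshold}.
In an eigenbasis of $\Sigma$, the entries of $\Gamma_0$ are independent centered Gaussians, and the variances in each row equal an eigenvalue of $\Sigma^{-2}$.
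With probability tending to one, these lie between $1/(ck)$ and $c/k$.
The matrix of variances has rank one and spectral radius $\tr\Sigma^{-2}$, which tends to $1/(\nu-1)$ in probability.
The circular law thus applies with $R=(\nu-1)^{-1/2}$.

The first half of statement~1 is Theorem~\ref{thm:threshold}.
For the second, $|1-x|>1$ is equivalent to $\operatorname{Re}(1/x)<1/2$, that is, to $\operatorname{Re}\gamma>5/(2b)$.
This half-plane meets the disk exactly when $\nu-1<4b^2/25$.

For statement~2, we have $32\sqrt h\le R\le1$.
With probability tending to one there is an eigenvalue with $|\gamma|<R$ and $\operatorname{Im}\gamma>R/2$. Then
\[
\operatorname{Im}x=\frac{\operatorname{Im}\gamma}{|3-\gamma|^2}>\frac R{32}\ge\sqrt h .
\]
The two characteristic roots of~\eqref{eq:momlin} for this eigenvalue have product $\mu$ and satisfy $z+\mu/z=1+\mu-\alpha x$.
If both were in the closed unit disk, then $\mu\le|z|\le1$, and so
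\[
\alpha|\operatorname{Im}x|\le\bigl||z|-\mu/|z|\bigr|\le1-\mu=\alpha\sqrt h .
\]
This is a contradiction.
\end{proof}

On this family the transition therefore occurs exactly at $s=k+\tau(1)$.
Together with Corollary~\ref{cor:two}, this shows that the worst-case oversampling needed for stability is of order $\kappa k$ for large $\kappa$.
With momentum, a sketch dimension of order $k/h$ can be necessary even when $\kappa=5/2$.

Our last result concerns the way in which the sketch enters.
Sketched subspace iteration and sTraceMIN generate the same subspaces when the solves are exact~\cite{LL}.
The natural preconditioned form of the former is preconditioned inverse iteration with the sketched Rayleigh quotient,
\begin{equation}\label{eq:pinvit}
X\gets X-K^{-1}\bigl(AX-X(SX)^\dagger SAX\bigr).
\end{equation}
It differs from Algorithm~\ref{alg:main} only in the choice of $T$, but its stability depends on the condition number of $A$.

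\begin{proposition}[Feedback of sketched Ritz values]\label{prop:pinvit}
For every $\ell\ge2$ and $m\ge2$, there is a problem with $k=1$, $\kappa=2$ and $\lambda_m/\lambda_1=\ell$ for which the target is linearly unstable under~\eqref{eq:pinvit} with probability at least $1-7\sqrt{s/\ell}$.
\end{proposition}

\begin{proof}
On the first two coordinates, take
\[
A=\diag\{1,\ell\},\qquad K^{-1}=A^{-1/2}\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix}A^{-1/2},
\]
and let $A=K=\ell I$ on the remaining ones.
The span of the first two coordinates is invariant under~\eqref{eq:pinvit}.
At the vector $(1,z)$, the sketched Rayleigh quotient is $1+\gamma(\ell-1)z+O(z^2)$, where $\gamma=(Se_1)^\dagger Se_2$.
To first order, one step multiplies $z$ by
\[
1-\frac{3(\ell-1)}{4\ell}+\gamma\,\frac{\ell-1}{4\sqrt\ell}.
\]
This has modulus at most $1$ only if $\gamma$ lies in an interval of length $8\sqrt\ell/(\ell-1)\le16/\sqrt\ell$.
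Given $Se_1$, the variable $\gamma$ is Gaussian with variance $1/(s\norm{Se_1}^2)$.
Its density is thus at most $\sqrt{s/(2\pi)}\,\mathbb E\norm{Se_1}\le\sqrt{s/(2\pi)}$, and the claim follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that preconditioned sTraceMIN can reuse one sketch with $O(k)$ rows indefinitely, although its iterates depend on that sketch.
The embedding of the search subspaces is a conclusion of the analysis, and the convergence rate is that of the unsketched method up to an arbitrarily small relative loss.
For large blocks, the oversampling needed near the solution is governed by the coupling block $K_{21}$ of the preconditioner.
The lower bounds for momentum and for Ritz value feedback show that these guarantees do not carry over automatically to related methods.

Several questions remain open.
Our results concern a fixed linear preconditioner and subgaussian sketches, so they do not cover the inner GMRES iterations and very sparse sign matrices used in the experiments of~\cite{LL}.
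Theorem~\ref{thm:main} says nothing about starts above the first saddle value.
Its proof gives a constant exponential in a power of $\kappa$, whereas Section~\ref{sec:critical} suggests that linear dependence may suffice.
Finally, Theorem~\ref{thm:sharp} treats momentum with fixed parameters, and it does not decide whether a locally optimal method such as LOBPCG can retain its acceleration with a fixed sketch of dimension $O(k)$.

\begin{thebibliography}{99}

\bibitem{AEK} J.~Alt, L.~Erd\H{o}s and T.~Kr\"uger, Local inhomogeneous circular law, \emph{Ann. Appl. Probab.} 28 (2018), 148--203.

\bibitem{BMS} J.~M. Ball, J.~E. Marsden and M.~Slemrod, Controllability for distributed bilinear systems, \emph{SIAM J. Control Optim.} 20 (1982), 575--597.

\bibitem{CS} E.~Cohen and U.~Stemmer, No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches, arXiv:2610.25008, 2026.

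\bibitem{CHNR} N.~Cook, W.~Hachem, J.~Najim and D.~Renfrew, Non-Hermitian random matrices with a variance profile (I): deterministic equivalents and limiting ESDs, \emph{Electron. J. Probab.} 23 (2018), paper 110.

\bibitem{DG} J.-G. de~Damas and L.~Grigori, Randomized implicitly restarted Arnoldi method for the non-symmetric eigenvalue problem, arXiv:2407.03208, 2024.

\bibitem{FGLL} M.~Fasi, S.~G\"uttel, J.~Liu and Y.~Liu, A sketched block Jacobi--Davidson method for large-scale symmetric eigenvalue problems, arXiv:2612.31798, 2026.

\bibitem{GPS} L.~Grigori, T.~Park and I.~Simunec, Randomized Jacobi--Davidson method, arXiv:2609.29651, 2026.

\bibitem{HW} M.~Hardt and D.~P. Woodruff, How robust are linear sketches to adaptive inputs?, in \emph{Proc. STOC}, 2013, 121--130.

\bibitem{KN} A.~V. Knyazev and K.~Neymeyr, A geometric theory for preconditioned inverse iteration III, \emph{Linear Algebra Appl.} 358 (2003), 95--114.

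\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{LMPV} C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, Springer, 2017, 277--299.

\bibitem{LL} J.~Liu and Y.~Liu, Real-arithmetic sketched eigensolvers for symmetric matrices, arXiv:2610.22261, 2026.

\bibitem{NT} Y.~Nakatsukasa and J.~A. Tropp, Fast and accurate randomized algorithms for linear systems and eigenvalue problems, \emph{SIAM J. Matrix Anal. Appl.} 45 (2024), 1183--1214.

\bibitem{OJS} J.~Olsen, P.~J{\o}rgensen and J.~Simons, Passing the one-billion limit in full configuration-interaction (FCI) calculations, \emph{Chem. Phys. Lett.} 169 (1990), 463--472.

\bibitem{Pol} B.~T. Polyak, Some methods of speeding up the convergence of iteration methods, \emph{USSR Comput. Math. Math. Phys.} 4(5) (1964), 1--17.

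\bibitem{SW} A.~H. Sameh and J.~A. Wisniewski, A trace minimization algorithm for the generalized eigenvalue problem, \emph{SIAM J. Numer. Anal.} 19 (1982), 1243--1259.

\bibitem{ZT} Y.~Zhou and F.~Tisseur, Ritz-value perturbations under Gaussian sketching, arXiv:2612.15589, 2026.

\bibitem{ZFB} A.~Zuyev, L.~Feng and P.~Benner, Estimates of the Kolmogorov $n$-width for nonlinear transformations with application to distributed-parameter control systems, arXiv:2403.06029, 2024.

\end{thebibliography}

\end{document}
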